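# False Positives at Local Optima of the Lasso for Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequality of Städler, Bühlmann and van de Geer for $\ell_1$-penalized mixtures of regressions concerns a global optimum, while their algorithm finds stationary points. We ask when all stationary points discard the noise covariates. We treat the unweighted penalty and a fixed number of components.

Suppose there are $p\ge n$ covariates, of which at most $s\le n$ are relevant. Suppose the relevant ones have Gram matrix bounded by the identity and the others are independent standard Gaussian noise. For two components, we show that the penalty needed in the worst case is $\sqrt{(s\wedge\sqrt n+\log p)/n}$, up to a factor $\log^{3/2}n$. The lower bound comes from a correctly specified model in which every noise covariate is selected by some local minimizer. The upper bound needs no model for the response and no bounds on the parameters.

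We also show that the Gaussian is the only symmetric sub-Gaussian noise law for which such a guarantee holds. For each other law, and $p$ polynomial in $n$, we construct a model with local minimizers that select only noise, even at a constant penalty. The same happens with Gaussian noise if the component variances are constrained to be equal.

## 1 Introduction

A finite mixture of regressions (FMR) lets the regression coefficients differ between unobserved subgroups. Städler, Bühlmann and van de Geer (2010), abbreviated SBG, introduced a scale-equivariant Lasso for this model. Their Theorem 4 bounds the coefficients that a global minimizer gives to inactive covariates. Their Theorem 6 shows that the cluster points of a generalized EM algorithm are stationary. They point out that the two theorems concern different objects, and they ask for statistical guarantees at local optima.

We determine how far the control of noise covariates extends to stationary points. For the convex Lasso with independent Gaussian noise covariates, a penalty of order $\sqrt{\log(p\vee n)/n}$ excludes them, whatever the number $s$ of relevant covariates. We show that this fails for mixtures. In a two-component model with $s\le\sqrt n$ orthonormal relevant covariates, every noise covariate is selected by some local minimizer, for penalties from the usual level up to order $\sqrt{s/n}$.

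This lower bound is sharp up to powers of $\log n$. Slightly above it, and under the irrepresentable condition of the linear Lasso, no stationary point uses a Gaussian noise covariate. Further examples show that this guarantee needs both the Gaussian law and a free variance in each component.

Later oracle inequalities for mixtures again treat global minimizers (van de Geer, 2013; Meynet, 2013; Devijver, 2015). Khalili et al. (2026) obtain selection consistency for a doubly penalized estimator in overspecified models. Analyses of high-dimensional EM start the algorithm near the truth (Wang et al., 2015; Yi and Caramanis, 2015). Loh and Wainwright (2017) control the support of all stationary points under restricted strong convexity, which label switching rules out on the full FMR parameter space.

The closest work is Ruan, Liu and Jordan (2025). They show that stationary points with nontrivial predictive power discard Gaussian noise coordinates, for a population objective in kernel regression. That phenomenon is therefore not new. Our contributions are the finite-sample threshold for the mixture likelihood and the converse for non-Gaussian laws.

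Section 2 describes the criterion. Section 3 gives the lower and upper bounds on the penalty, and Section 4 treats non-Gaussian noise and tied variances. The longer proofs are in the appendices.

## 2 The penalized criterion and its stationary points

Let $g_v$ be the $\mathcal N(0,v)$ density and $g=g_1$. For data $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$ and $\lambda>0$, the criterion is
$$
-\frac1n\sum_{i=1}^n\log\Big(\sum_{r=1}^k\pi_r\rho_r\,g(\rho_rY_i-X_i^T\phi_r)\Big)+\lambda\sum_{r=1}^k\|\phi_r\|_1. \tag{1}
$$
The parameter space $\Theta$ allows all $\phi_r\in\mathbb R^p$, all $\rho_r>0$ and all positive probability vectors $\pi$. This is the case $\gamma=0$ of SBG, to which their Theorems 4 and 6 refer.

A point is *stationary* if all directional derivatives of (1) are nonnegative there. It *selects* covariate $j$ if $\phi_{r,j}\ne0$ for some $r$.

Write $P_n$ for the average over $i$, and $\|x\|_n^2=P_nx^2$. Define
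$$
\varepsilon_{ir}=\rho_rY_i-X_i^T\phi_r,\qquad
w_{ir}=\frac{e^{c_r-\varepsilon_{ir}^2/2}}{\sum_le^{c_l-\varepsilon_{il}^2/2}},\qquad
u_{ir}=w_{ir}\varepsilon_{ir},\qquad Q_i=\sum_rw_{ir}\varepsilon_{ir}^2, \tag{2}
$$
where $c_r=\log(\pi_r\rho_r)$.

**Proposition 1.** *(a) At a stationary point there are subgradients $\zeta_r$ of $\|\cdot\|_1$ at $\phi_r$ such that*
$$
P_n[u_rX]=\lambda\zeta_r,\qquad P_n[w_r(1-\varepsilon_r^2)]=\lambda\|\phi_r\|_1. \tag{3}
$$
*In particular, $\sum_r\|u_r\|_n^2\le P_nQ\le1$ and $\sum_r\|\phi_r\|_1\le1/\lambda$.*

*(b) Consider a local minimizer of the problem that uses only the covariates in a set $J$. Suppose $|P_n[u_rX^{(l)}]|<\lambda$ for all $r$ and all $l\notin J$. Then, padded with zeros, it is a local minimizer of the full problem.*

*Proof.* The first equation in (3) is stationarity in $\phi_r$. Stationarity in $\rho_r$ gives $P_nw_r=\rho_rP_n[u_rY]$. Subtracting $\phi_r^TP_n[u_rX]=\lambda\|\phi_r\|_1$ gives the second equation. Summing it over $r$ gives the bounds.

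In (b), the strict inequalities persist in a neighborhood. There, setting the coefficients outside $J$ to zero cannot increase (1). ∎

## 3 The critical penalty for Gaussian noise covariates

Throughout, $S$ is a set of $s$ covariates, and those outside $S$ are noise.

### 3.1 A lower bound

Let $s\le\sqrt n$ and $p>s$. Split the observations into blocks $I_1,\dots,I_s$ whose sizes $n_j$ differ by at most one. Put
$$
X_i^{(j)}=\sqrt{n/n_j}\;1\{i\in I_j\},\qquad j\in S=\{1,\dots,s\}.
$$
Then $P_n[X_SX_S^T]=I$. Let the other covariates be i.i.d. $\mathcal N(0,1)$.

**Theorem 1** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Let the responses follow a two-component FMR model with the above design and zero coefficients outside $S$. Suppose that, for each $j\in S$, the true value of*
$$
\big(\sqrt{n/n_j}\,\phi_{1,j},\ \sqrt{n/n_j}\,\phi_{2,j},\ \rho_1,\ \rho_2,\ \pi_1\big)
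$$
*is within distance $c$ of $(1,-1,1,1,\frac12)$. Let $k=2$ and*
$$
3\sqrt{\log(p\vee n)/n}\le\lambda\le c\sqrt{s/n}. \tag{4}
$$
*Then, with probability at least $1-C/n$, each of the $p-s$ noise covariates is selected by some local minimizer of (1).*

The proof is in Appendix A. The component labels can be exchanged separately in each block, which creates $2^s$ local minimizers. Among so many residual vectors, one has correlation of order $\sqrt{s/n}$ with any given noise covariate.

*Remark 1.* The usual term $\sqrt{\log p/n}$ is also needed. Take $S=\emptyset$ and independent standard Gaussian covariates. Then $k$ equally weighted copies of the one-component solution with penalty $k\lambda$ form a stationary point. It selects a covariate whenever
$$
k\lambda<\max_j|P_n[YX^{(j)}]|/\|Y\|_n .
$$
The right side is $(1+o_P(1))\sqrt{2\log p/n}$ as $p\to\infty$.

### 3.2 A matching upper bound

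**Condition 1.** *Given $(Y_i,X_{i,S})_{i\le n}$, the vectors $Z_i=X_{i,S^c}-AX_{i,S}$ are i.i.d. $\mathcal N(0,\Sigma)$, with all $\Sigma_{ll}\le1$. Each row of the fixed matrix $A$ has $\ell_1$-norm at most $1-\eta$, where $0<\eta\le1$.*

The bound on $A$ is the irrepresentable condition of the linear Lasso (Wainwright, 2009). Nothing is assumed about $(Y_i,X_{i,S})$. The designs simulated by SBG satisfy Condition 1, with $\eta=0.2$ for their autoregressive design and $\eta=1$ for the uncorrelated ones.

**Theorem 2** (Upper bound). *Assume Condition 1, and let $n\ge2$ and $t\ge0$. There is a constant $C_k$, depending only on $k$, such that the following holds with probability at least $1-e^{-t}$. For all*
$$
\lambda\ge\frac{C_k}{\eta}\,\log n\,\sqrt{\frac{(s+1)\log n+\log p+t}{n}}, \tag{5}
$$
*no stationary point of (1) selects a covariate outside $S$.*

**Corollary 1.** *If in addition $A=0$, $s\le n$ and $P_n[X_SX_S^T]\preceq I$, then $s$ may be replaced by $s\wedge\sqrt n$ in (5), after enlarging $C_k$.*

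Both results are proved in Appendix B. By Theorem 6 of SBG, they apply to every cluster point in $\Theta$ of their algorithm, from any starting value.

Consider the designs of Corollary 1 with at most $s$ relevant covariates, and let $p\ge n$ and $k=2$. Theorem 1, Remark 1 and Corollary 1 show that the worst-case critical penalty is
$$
\sqrt{\frac{s\wedge\sqrt n+\log p}{n}},
$$
up to a factor of order $\log^{3/2}n$.

The term $s\wedge\sqrt n$ is caused by non-convexity. For $k=1$, the solution restricted to $S$ is independent of $Z$ and has $\|u_1\|_n\le1$. It therefore satisfies the strict inequalities of Proposition 1(b) with high probability once $\eta\lambda\ge C\sqrt{\log(p\vee n)/n}$. Convexity then excludes noise from every solution.

SBG take $\lambda$ to be a large multiple of $\sqrt{\log^3n\,\log(p\vee n)/n}$. At that level, Theorem 2 applies if $s\le\log(p\vee n)$. Its conclusion can fail once $s\wedge\sqrt n$ exceeds a large multiple of $\log^3n\,\log(p\vee n)$.

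The proof of Theorem 2 starts from Stein's identity. For fixed $c,\beta\in\mathbb R^k$, regard $w_r$ and $Q$ in (2) as functions of $\varepsilon\in\mathbb R^k$, and put
$$
W(\varepsilon,z)=\sum_rw_r(\varepsilon)\big\{\beta_rz\varepsilon_r+\beta_r^2(1-\varepsilon_r^2)\big\}. \tag{6}
$$
Let $\varepsilon=m-\beta z$ and $F(z)=\sum_rw_r\beta_r\varepsilon_r$. Differentiation gives $W=zF-F'-F^2$. Hence, for $\xi\sim\mathcal N(0,1)$,
$$
\mathbb E\,W(m-\beta\xi,\xi)=-\mathbb EF(\xi)^2\le0. \tag{7}
$$
Now suppose $\beta$ holds the coefficients of one independent noise covariate at a stationary point. Then (3) gives $P_nW\ge\lambda\|\beta\|_1$. The work lies in transferring (7) to the sample, uniformly over the unbounded space $\Theta$, with an error proportional to the $\ell_1$-norm of the noise coefficients.

## 4 Non-Gaussian noise and tied variances

For the convex Lasso, sub-Gaussian noise covariates behave essentially like Gaussian ones. For mixtures they do not. Let the observations be i.i.d., with independent covariates $X^{(1)}\sim f$ and $X^{(2)},\dots,X^{(p)}\sim\mu$, and let
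$$
Y\mid X\ \sim\ \tfrac12\mathcal N(X^{(1)},\sigma_0^2)+\tfrac12\mathcal N(-X^{(1)},\sigma_0^2). \tag{8}
$$

**Theorem 3** (Local minimizers that select only noise). *Let $k=2$ and $2\le p\le n^K$ for a fixed $K$. Consider either of the following cases.*

*(a) The law $\mu$ is symmetric and sub-Gaussian, has variance one, and is not Gaussian.*

*(b) The law $\mu$ is $\mathcal N(0,1)$, and (1) is restricted to $\rho_1=\rho_2$.*

*Then there are an even sub-Gaussian density $f$, a value $\sigma_0>0$ and constants $c,C>0$ such that, under (8), the following holds with probability tending to one. For every $\lambda\in[C\sqrt{\log n/n},\,c]$ and every $j\ge2$, some local minimizer selects covariate $j$ and no other, and has $|\phi_{2,j}|\ge c$.*

The proof is in Appendix C. In case (a), $\mu$ may match any finite number of Gaussian moments. Together with Theorem 2, this characterizes the Gaussian among symmetric sub-Gaussian laws.

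In case (b), the constraint $\rho_1=\rho_2$ is correct for model (8). Imposing it nevertheless creates local minimizers that Theorem 2 excludes without it. The reason is that the second equation in (3) then holds only after summation over $r$.

## 5 Discussion

The control of noise covariates extends to all stationary points when the noise is Gaussian, the variances are free and the penalty satisfies (5). Our examples show that none of these requirements can simply be dropped.

Some questions remain. We have not closed the gap of $\log^{3/2}n$, and we do not treat the penalties weighted by $\pi_r^\gamma$ with $\gamma>0$. Theorem 2 does not say that a stationary point finds the relevant covariates. Theorems 1 and 3 do not say how often a given initialization reaches the bad minimizers.

## Appendix A. Proof for Section 3.1

**Block averages.** For $a\in\mathbb R^2$ and $\zeta=(\rho_1,\rho_2,\pi_1,b_1,b_2)$, put
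$$
\ell(a,\zeta;y,z)=-\log\sum_{r=1}^2\pi_r\rho_r\,g(\rho_ry-a_r-b_rz).
$$
Let $\mathcal K_\pm$ and $\mathcal C$ be the closed sup-norm balls of radius $1/4$ around $a^\pm=\pm(1,-1)$ and $\zeta_*=(1,1,\frac12,0,0)$.

Let $F(a,\zeta)$ be the mean of $\ell$ for independent $Y\sim\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$ and $Z\sim\mathcal N(0,1)$. By identifiability of normal mixtures, $(a^\pm,\zeta_*)$ is the unique minimizer of $F$ on $\mathcal K_\pm\times\mathcal C$. The two minima have the same value $F_*$.

Fix a small $\nu>0$. For $l\notin S$, let $E_l$ be the event that, in every block, the averages of the following functions are uniformly within $\nu$ of their means under this reference law:

- $\ell(a,\zeta;Y,X^{(l)})$, for $(a,\zeta)\in\mathcal K_\pm\times\mathcal C$;
- the squared differences of $u_1$ at two such parameter values with $b=0$.

Let $E_0\supset E_l$ be the corresponding event with $b=0$ throughout. It depends only on $Y$.

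These functions are continuous in a compact parameter and bounded by $C(1+y^2+z^2)$. Finite bracketing and Bernstein's inequality give $\mathbb P(E_l^c)\le Cse^{-c_1s}$, provided the true parameter is close enough to the reference value. Here we used $n_j\ge s$, and the constants depend only on $\nu$. By (4), $\log(p\vee n)\le c^2s/9$. So for small $c$, all the events $E_l$ hold with probability at least $1-C/n$.

**One local minimizer for each labeling.** Restrict (1) to the covariates $S\cup\{l\}$, and put $a_j=\sqrt{n/n_j}\,(\phi_{1,j},\phi_{2,j})$. The criterion becomes $\sum_j(n_j/n)\Phi_j(a_j,\zeta)$, where $\Phi_j$ is the block average of $\ell$ plus
$$
\lambda\sqrt{n/n_j}\,\|a_j\|_1+\lambda\|b\|_1.
$$
Since $\lambda\sqrt{n/n_j}\le\sqrt2\,c$, we have $|\Phi_j-F|\le2\nu$ on $E_l$ for small $c$.

For $\omega\in\{\pm\}^s$, let $\theta_{\omega,l}$ minimize the criterion over $\prod_j\mathcal K_{\omega_j}\times\mathcal C$. Below, "near" means within a distance that tends to zero with $\nu$.

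Comparison with the center of the box gives $F(a_j,\zeta)\le F_*+4\nu$ for at least one $j$. Hence $\zeta$ is near $\zeta_*$. Each $a_j$ minimizes $\Phi_j(\cdot,\zeta)$ over $\mathcal K_{\omega_j}$, so
$$
F(a_j,\zeta)\le F(a^{\omega_j},\zeta)+4\nu .
$$
Hence every $a_j$ is near $a^{\omega_j}$. For small $\nu$, the point $\theta_{\omega,l}$ is therefore interior and is a local minimizer of the restricted problem.

On $E_0$, the same argument applies to the minimizer $\theta_\omega$ with $b=0$ imposed. This minimizer depends only on $Y$.

**Choice of the labeling.** Let $u^\omega$ be the vector $u_1$ at $\theta_\omega$. Proposition 1 gives $\|u^\omega\|_n\le1$.

The functions $y\mapsto u_1$ at $(a^+,\zeta_*)$ and $(a^-,\zeta_*)$ differ, since they equal $-\frac12$ and $\frac12$ at $y=0$. So for small $\nu$, on $E_0$,
$$
\|u^\omega-u^{\omega'}\|_n^2\ge c_2\,\#\{j:\omega_j\ne\omega_j'\}/s.
$$
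Given $Y$, compare the Gaussian process $P_n[u^\omega X^{(l)}]$ with $\frac12\sqrt{c_2/(sn)}\sum_j\omega_j\xi_j$, where the $\xi_j$ are i.i.d. $\mathcal N(0,1)$. The Sudakov–Fernique inequality and Gaussian concentration give
$$
\max_\omega P_n[u^\omega X^{(l)}]\ge c_3\sqrt{s/n}
$$
with probability at least $1-e^{-c_3^2s/2}$. For small $c$, this holds for all $l$ with probability at least $1-1/n$, and the right side exceeds $\lambda$.

For the maximizing $\omega$, a small increase of $b_1$ from zero strictly lowers the criterion at $\theta_\omega$. Hence $\theta_{\omega,l}$ has $b\ne0$.

**The other covariates.** This point depends only on $(Y,X^{(l)})$ and has $\|u_r\|_n\le1$. For any other noise covariate $l'$,
$$
\mathbb P\big(E_l,\ |P_n[u_rX^{(l')}]|\ge\lambda\big)\le2e^{-n\lambda^2/2}\le2(p\vee n)^{-9/2}.
$$
A union bound over $(r,l,l')$ and Proposition 1(b) prove Theorem 1. ∎

## Appendix B. Proofs for Section 3.2

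In this appendix, constants depend only on $k$ and may change from line to line.

### B.1 A stable form of Stein's inequality

**Lemma 1.** *Fix $m,c,\beta\in\mathbb R^k$ with $\max_r|\beta_r|\le\sigma$, and let $0<\tau\le\frac12$. There is a function $H\ge-C\log(1/\tau)$, measurable in $(m,z)$, such that $\mathbb EH(\xi)\le\tau$ and, for all $\varepsilon$ and $z$,*
$$
\frac{W(\varepsilon,z)}{1+\sigma^2}\le H(z)+\tau\big(1+Q(\varepsilon)\big)+\frac{C\log^2(1/\tau)}{\tau}\,\|\varepsilon-m+\beta z\|^2. \tag{9}
$$

*Proof.* We first assume $\max_r|\beta_r|\le1$ and prove (9) without the denominator. Put
$$
\Delta=\varepsilon-m+\beta z,\qquad \kappa_r^2=\beta_r^2+\tau,\qquad x_r=\kappa_r|\varepsilon_r|,\qquad
\psi_r=\beta_rz\varepsilon_r+\beta_r^2-x_r^2.
$$
Then $W-\tau Q=\sum_rw_r\psi_r$, and
$$
-x_r^2-|z|x_r\le\psi_r\le-x_r^2+|z|x_r+1\le z^2/4+1. \tag{10}
$$

*Definition of $H$.* Let $R^2=C_1\log(1/\tau)$, with $C_1$ large. Among the $k+1$ intervals $(10Rj,10R(j+1)]$, $0\le j\le k$, take the first that contains none of the numbers $\kappa_r|m_r|$. Call its left endpoint $a$, and let $J=\{r:\kappa_r|m_r|\le a\}$. A superscript $J$ means that only the components in $J$ are used, with renormalized weights.

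Put $H_0(z)=W^J(m-\beta z,z)$, or $H_0=0$ if $J$ is empty. Then $\mathbb EH_0(\xi)\le0$ by (7), and $|H_0(z)|\le1+2(a+|z|)^2$.

Define $H=H_0$ on $|z|\le R$, and $H=z^2/4+1$ elsewhere. For large $C_1$,
$$
\mathbb EH(\xi)\le C\,\mathbb E[\xi^21\{|\xi|>R\}]\le\tau .
$$
Also $H\ge-M$, where $M=C_2R^2$ and $C_2$ is large.

*Reduction to $J$.* By (10), the claimed inequality holds if $|z|>R$. It also holds if $|z|\le R$ and $\|\Delta\|^2\ge\tau/M$, because then
$$
W-\tau Q\le M\le H+2M^2\|\Delta\|^2/\tau .
$$

So assume $|z|\le R$ and $\|\Delta\|^2<\tau/M$. Then $x_r\le a+3R$ for $r\in J$, and $x_r\ge a+7R$ for $r\notin J$. By (10), each $\psi_r$ with $r\notin J$ is negative and smaller than each $\psi_l$ with $l\in J$. This settles the case $J=\emptyset$. Otherwise it gives
$$
W-\tau Q\le\Psi(\varepsilon):=\sum_{r\in J}w_r^J\psi_r .
$$

*Perturbation.* Consider the segment from $\varepsilon^0=m-\beta z$ to $\varepsilon$. Along it, for $r\in J$, we have $|\psi_r|\le M$ and $|\varepsilon_r|\le\sqrt{M/\tau}$. Thus $|\varepsilon_r\Delta_r|\le1$, and the weights $w_r^J$ stay within a factor $e^2$ of their values at $\varepsilon^0$. We also have
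$$
\partial_r\Psi=w_r^J(\beta_rz-2\kappa_r^2\varepsilon_r)-w_r^J\varepsilon_r(\psi_r-\Psi).
$$
The Cauchy–Schwarz inequality therefore gives
$$
\Psi(\varepsilon)-\Psi(\varepsilon^0)\le CM\|\Delta\|\sqrt{1+Q^J(\varepsilon^0)}\le\tau\big(1+Q^J(\varepsilon^0)\big)+CM^2\|\Delta\|^2/\tau.
$$
Since $\Psi(\varepsilon^0)=H(z)-\tau Q^J(\varepsilon^0)$, the claim follows.

*General $\beta$.* Let $h=(1+\sigma^2)^{-1/2}$, and write $\xi=\sqrt{1-h^2}\,\xi_1+h\xi_2$ with independent standard normal $\xi_1,\xi_2$. Apply the case just proved to the variable $\xi_2$, with slope $h\beta$ and offset $m-\sqrt{1-h^2}\,\beta\xi_1$.

Keep $\varepsilon$ fixed and take the conditional expectation given $\xi=z$. Since $\mathbb E[\xi_2\mid\xi=z]=hz$, the left side becomes $h^2W(\varepsilon,z)$. The last two terms become those in (9). The conditional expectation of the remaining term is the required $H$. ∎

### B.2 Gaussian projections are close to typical samples

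The next lemma is a version for several columns of a principle that goes back to Gordon (1988). Bartl and Mendelson (2023) have related results for one-dimensional marginals. The increment bound uses the symmetry argument of Schechtman (2006).

Let $\mathrm w(T)=\mathbb E\sup_{x\in T}\langle\xi,x\rangle$ denote Gaussian width. We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1), keeping every fourth level. It says that a bounded Euclidean set $T$ has subsets $T_j$ with
$$
|T_j|\le2^{16^j},\qquad\sup_{x\in T}\sum_{j\ge0}4^j\operatorname{dist}(x,T_j)\le C\,\mathrm w(T). \tag{11}
$$

**Lemma 2.** *Let $G$ be an $n\times q$ standard Gaussian matrix and $\mathcal K\subset\mathbb R^q$ a bounded set. Let $D$ be a $d\times d$ diagonal matrix, $d\le k$, with entries in $[\sigma/N,\sigma]$, where $\sigma>0$ and $N\ge2$. Let $\mathcal A\subset\mathbb R^{n\times d}$ have standard Gaussian measure at least $1/N$.*

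*With probability at least $1-e^{-t}$, the following holds for every $U\in\mathbb R^{q\times d}$ such that $U^TU=I$ and the columns of $UD$ lie in $\mathcal K$:*
$$
\inf_{z\in\mathcal A}\|(GU-z)D\|_F\le C\big(\mathrm w(\mathcal K)+\sigma\sqrt{t+\log N}\big)+\|GUD\|_F/N.
$$

*Proof.* Let $f$ be the Frobenius distance to $\mathcal AD$. A *frame* is a matrix with $d$ orthonormal columns. For a fixed frame $U$, Gaussian concentration gives
$$
\mathbb P\big(f(GUD)>\sigma(\sqrt{2\log N}+y)\big)\le e^{-y^2/2}. \tag{12}
$$

*Aligned frames.* For $d$-dimensional subspaces $E,E'$, fix an isometry $R:E\to E'$ that maps principal vectors to their partners. For every frame $U$ of $E$, the matrix $U^TRU$ is symmetric. Since $1-\cos\theta\le\sin^2\theta$ on $[0,\pi/2]$, we also have
$$
\|v-Rv\|\le\sqrt2\operatorname{dist}(v,E'),\qquad v\in E. \tag{13}
$$

Put $U_\pm=(U\pm RU)D/2$. By the symmetry just noted, $U_+^TU_-=0$, so $GU_+$ and $GU_-$ are independent. Given $GU_+$, the map
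$$
G'\mapsto f(GU_++G'U_-)-f(GU_+-G'U_-)
$$
is odd and $2\|U_-\|_F$-Lipschitz. Hence
$$
\mathbb P\big(f(GUD)-f(GRUD)>y\|(U-RU)D\|_F\big)\le e^{-y^2/2}. \tag{14}
$$

*The good event.* Let $T$ be the set of admissible matrices $UD$, so that $\mathrm w(T)\le d\,\mathrm w(\mathcal K)$. Take $T_j$ as in (11), and let $\mathcal E_j$ be the set of column spaces of its members. Let $j_0\ge0$ be minimal with $16^{j_0}\ge t+\log N$, and let $K$ be a large constant.

Call a frame of $E\in\mathcal E_{j_0}$ *bad* if $f(GUD)>K4^{j_0}\sigma$. For $j\ge j_0$, call a frame of $E\in\mathcal E_{j+1}$ *bad for* $E'\in\mathcal E_j$ if the event in (14) occurs with $y=K4^j$. By (12) and (14), each such event at level $j$ has probability at most $e^{-K^216^j/8}$.

Apply Fubini's theorem, Markov's inequality and a union bound over subspaces. With probability at least $1-e^{-t}$, each of these sets of bad frames at level $j$ has Haar measure at most $e^{-K^216^j/16}$. We work on this event.

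*Chaining.* Fix $x\in T$. Let $x_j$ be a nearest point in $T_j$, with column space $E_j$ and distance $d_j$ from $x$. For $J>j_0$, put $U_J=x_JD^{-1}$. Going down to $j_0$, define $U_j=RU_{j+1}$ with the isometry $E_{j+1}\to E_j$.

Let $e_j=\|U_jD-x\|_F$. Then $e_J=d_J$, and (13) gives
$$
\|(U_{j+1}-U_j)D\|_F\le\sqrt2\,(e_{j+1}+d_j),\qquad e_j\le(1+\sqrt2)e_{j+1}+\sqrt2\,d_j.
$$
Since $1+\sqrt2<4$, summation gives $\sum_j4^je_j\le4\sum_j4^jd_j$. By (11),
$$
\sum_j4^j\|(U_{j+1}-U_j)D\|_F\le C\,\mathrm w(\mathcal K).
$$

The orthogonal $d\times d$ matrices $O$ with $\|O-I\|_{\rm op}\le N^{-2}$ have Haar measure at least $(3N^2)^{-d^2}$. For large $K$, this exceeds $2\sum_{j\ge j_0}e^{-K^216^j/16}$. So for some such $O$, the frame $U_{j_0}O$ is not bad and no $U_{j+1}O$ is bad for $E_j$.

For any matrix $M$ with $d$ columns, $\|M(O-I)D\|_F\le\|MD\|_F/N$. Summing the increments along the frames $U_jO$ therefore gives
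$$
f(Gx_J)\le K4^{j_0}\sigma+C\,\mathrm w(\mathcal K)+\|Gx_J\|_F/N.
$$
Let $J\to\infty$. ∎

### B.3 The empirical form of Stein's inequality

Condition on $(Y_i,X_{i,S})_{i\le n}$. Let $V\subset\mathbb R^n$ be the span of $Y$ and the columns in $S$, so that $\dim V\le s+1$. Put
$$
L=(s+1)\log n+\log p+t,\qquad\delta=\log n\,\sqrt{L/n}.
$$
Write the matrix with rows $Z_i^T$ as $Z=G_0\Sigma^{1/2}$, with $G_0$ standard Gaussian. Let $G$ be $G_0$ with $k$ extra independent standard Gaussian columns.

With probability at least $1-e^{-t}/3$, all columns of $Z$ and all extra columns satisfy
$$
\|\cdot\|_n\le1+C\sqrt{L/n}. \tag{15}
$$

**Lemma 3.** *Suppose $L\le n$ and $n\ge n_0(k)$. With probability at least $1-e^{-t}$, the following holds simultaneously for all*

- *$0<B\le1/(4\delta)$ and $d\le k$;*
- *$\Sigma$-orthogonal vectors $f_1,\dots,f_d$ with $\|f_j\|_1\le B$;*
- *$\alpha\in[-1,1]^{k\times d}$, $m_1,\dots,m_k\in V$ and $c\in\mathbb R^k$.*

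*Put $\sigma_j^2=f_j^T\Sigma f_j$ and $\varepsilon_r=m_r-\sum_j\alpha_{rj}Zf_j$, and define $w,u,Q$ by (2). If $P_nQ\le1$, then for each $j$,*
$$
\mathcal T_j:=\sum_r\Big\{\alpha_{rj}P_n[u_r\,Zf_j]+\alpha_{rj}^2\sigma_j^2P_n[w_r(1-\varepsilon_r^2)]\Big\}\le C\delta B(1+\sigma_j^2).
$$

*Proof.* Work on the event (15). Then
$$
\|Zf_j\|_n\le CB,\qquad \max_i|Z_i^Tf_j|\le C\sqrt n\,B,\qquad \sigma_j\le B\le\sqrt n .
$$
Call an error *negligible* if it is $O(\delta B(1+\sigma_j^2))$. Since $\sigma_j^2\le B(1+\sigma_j^2)$, any error $O((B+\sigma_j^2)/n)$ is negligible.

*Step 1: large residuals.* Let $J_i=\{r:|m_{ir}|\le n^5\}$. For $r\notin J_i$, we have $|\varepsilon_{ir}|\ge n^5/2$ and $w_{ir}\varepsilon_{ir}^2\le n$. Hence $w_{ir}\le4n^{-9}$ and $|u_{ir}|\le2n^{-4}$. In particular, $J_i$ is nonempty.

Delete these components from observation $i$ and renormalize its weights. The deleted terms $w_{ir}(1-\varepsilon_{ir}^2)$ are negative, so $\mathcal T_j$ decreases at most negligibly. The remaining residuals are bounded by $2n^5$.

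*Step 2: discretization.* Order the $c_r$ and shorten each gap longer than $n^{11}$ to that length. Then shift the maximum to zero and round to multiples of $1/n$.

A component separated from $\max_{r\in J_i}c_r$ by a long gap has weight at most $e^{2n^{10}-n^{11}}$, before and after the shortening. The other weights change by factors $1+O(1/n)$. So $\mathcal T_j$ changes negligibly, and now $P_nQ\le3$.

As $m_r$ ranges over $V$, the set $\{i:r\in J_i\}$ is determined by the position of $m_r$ relative to $2n$ hyperplanes. It therefore takes at most $(4n+1)^{s+1}$ values. On each such set, approximate $m_r$ within $n^{-8}$ in sup-norm by a point $\bar m_r$ from a net of size $n^{C(s+1)}$. Round $\alpha$ to $\bar\alpha$ with accuracy $n^{-8}$.

There are at most $e^{CL}$ choices of $((J_i),c,\bar m,\bar\alpha)$, and the list of choices does not depend on $G$.

*Step 3: the case $B\le n^{-7}$.* Here $|\varepsilon_{ir}-\bar m_{ir}|\le n^{-6}$ for $r\in J_i$. Let $\bar u_r$ be $u_r$ computed with residuals $\bar m$. The weights change by factors $1+O(1/n)$, so $\|u_r-\bar u_r\|_n\le C/n$.

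By a union bound, with probability at least $1-e^{-t}/3$,
$$
|P_n[\bar u_rZ^{(l)}]|\le C\|\bar u_r\|_n\sqrt{L/n}
$$
for all choices and all $r,l$. So the first part of $\mathcal T_j$ is at most $C\delta B$. The second part is at most $\sigma_j^2\le B^2\le\delta B$.

*Step 4: the case $B>n^{-7}$.* Let $\bar B\in[B,2B)$ be a power of two, and put $\tau=\delta\bar B\in[n^{-8},\frac12]$.

Choose $\nu_l\in(0,n^{-8}]$ so that $\bar\sigma_l^2=\sigma_l^2+\nu_l^2$ is a multiple of $n^{-16}$. With $\mathbf e_l$ the unit vectors of $\mathbb R^k$, the vectors $(\Sigma^{1/2}f_l,\nu_l\mathbf e_l)$ are orthogonal and have norms $\bar\sigma_l$. They form a matrix $UD$, where $U$ is a frame and $D=\operatorname{diag}(\bar\sigma_l)$.

These vectors lie in $2\bar B$ times the absolute convex hull of at most $p+k$ fixed vectors of norm at most one. This set $\mathcal K$ has width at most $CB\sqrt L$.

Put $z=GU$. Column $l$ of $zD$ is within $Cn^{-8}$ of $Zf_l$ in $\|\cdot\|_n$. Up to a negligible error, we therefore have
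$$
\mathcal T_j=\frac1n\sum_iW_i(\varepsilon_i,z_{ij}),
$$
where $W_i$ is (6) for the components in $J_i$, with $\beta_r=\bar\alpha_{rj}\bar\sigma_j$.

Fix a choice from Step 2, together with $(d,j,\bar B,D)$. There are still at most $e^{CL}$ choices. For $y\in\mathbb R^d$, let $H_i(y)$ be the function of Lemma 1 in the variable $y_j$, with $\sigma=\bar\sigma_j$ and offsets
$$
\bar m_{ir}-\sum_{l\ne j}\bar\alpha_{rl}\bar\sigma_ly_l,\qquad r\in J_i .
$$
Then $H_i\ge-C\log n$, and $H_i$ has standard Gaussian mean at most $\tau$. By Markov's inequality, the set
$$
\mathcal A=\Big\{z'\in\mathbb R^{n\times d}:\frac1n\sum_iH_i(z_i')\le2\tau\Big\}
$$
has Gaussian measure at least $\tau/(C\log n+2\tau)\ge n^{-9}$.

Apply Lemma 2 with $N=n^9$, and take a union bound over the choices. With probability at least $1-e^{-t}/3$, there is always a $z'\in\mathcal A$ with
$$
\|(z-z')D\|_F\le CB\sqrt L .
$$
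Since $P_nQ\le3$, replacing $z_{ij}$ by $z'_{ij}$ in the second argument of $W_i$ costs at most $CB\sqrt{L/n}$. Moreover,
$$
\frac1n\sum_i\sum_{r\in J_i}\Big(\varepsilon_{ir}-\bar m_{ir}+\sum_l\bar\alpha_{rl}\bar\sigma_lz'_{il}\Big)^2\le CB^2L/n.
$$
Averaging (9) over $i$ now gives
$$
\frac{1}{n(1+\bar\sigma_j^2)}\sum_iW_i(\varepsilon_i,z'_{ij})\le6\tau+\frac{C\log^2n}{\tau}\,\frac{B^2L}{n}\le C\delta B. \qquad∎
$$

### B.4 Proof of Theorem 2

Take a stationary point, and put $b_r=\phi_{r,S^c}$ and $B=\max_r\|b_r\|_1\le1/\lambda$. Suppose that $B>0$.

By (3), $P_n[u_rZ]=\lambda(\zeta_{r,S^c}-A\zeta_{r,S})$. Hence
$$
\|P_n[u_rZ]\|_\infty\le2\lambda,\qquad P_n[u_r\,Zb_r]\ge\eta\lambda\|b_r\|_1. \tag{16}
$$
Since $\|u_r\|_n\le1$, it follows that $\eta\lambda\le\max_l\|Z^{(l)}\|_n$. If $L>n$ or $n<n_0(k)$, this contradicts (5) and (15) for large $C_k$. We may therefore work on the event of Lemma 3.

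The error in Lemma 3 grows with $\sigma_j^2$, so we treat the directions of largest variance first. Apply Gram–Schmidt with pivoting in the $\Sigma$-inner product, starting from $b_r^{(1)}=b_r$. At step $j$, choose $r_j$ to maximize $\|b_r^{(j)}\|_\Sigma$. Stop if the maximum is zero. Otherwise put
$$
f_j=b_{r_j}^{(j)},\qquad\alpha_{rj}=\langle b_r^{(j)},f_j\rangle_\Sigma/\sigma_j^2\in[-1,1],\qquad b_r^{(j+1)}=b_r^{(j)}-\alpha_{rj}f_j.
$$
The procedure ends after $d\le k$ steps, with $Zb_r^{(d+1)}=0$. We have $\sigma_1\ge\dots\ge\sigma_d>0$ and $\|f_j\|_1\le2^kB$. We also have
$$
\|b_r-b_r^{(j)}\|_1\le E_j:=\sum_{l<j}\|f_l\|_1 .
$$

The residuals have the form required by Lemma 3, with $m_r=\rho_rY-X_S(\phi_{r,S}+A^Tb_r)$. For large $C_k$, the lemma applies with the bound $2^kB$.

Sum $\mathcal T_l$ over $l\ge j$. By (3) and (16),
$$
\sum_{l\ge j}\mathcal T_l=\sum_rP_n[u_r\,Zb_r^{(j)}]+\lambda\sum_r\|b_r^{(j)}\|_\Sigma^2\|\phi_r\|_1
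\ge\lambda\big(\eta B-2kE_j+\sigma_j^2\|b_{r_j}\|_1\big).
$$
With $\kappa=C\delta/\lambda$, Lemma 3 therefore gives
$$
\eta B-2kE_j+\sigma_j^2\|b_{r_j}\|_1\le\kappa B(1+\sigma_j^2). \tag{17}
$$

Choose $C_k$ so that $\kappa(1+k2^{k+1})<\eta$. We claim that $E_j\le(2^{j-1}-1)\kappa B$ for all $j\le d+1$. This is clear for $j=1$.

Suppose it holds for some $j\le d$. Then $\eta B-2kE_j>\kappa B$, and (17) forces $\|b_{r_j}\|_1\le\kappa B$. Hence $\|f_j\|_1\le\kappa B+E_j$ and $E_{j+1}\le2E_j+\kappa B$, which proves the claim.

Finally, (16) gives
$$
0=\sum_rP_n[u_r\,Zb_r^{(d+1)}]\ge\lambda(\eta B-2kE_{d+1})>0.
$$
This contradiction shows that $B=0$. ∎

### B.5 Proof of Corollary 1

We may assume $s>\sqrt n$, and then $\lambda\ge n^{-1/4}$. At a stationary point,
$$
\sum_r\sum_{j\in S}\big(P_n[u_rX^{(j)}]\big)^2\le\sum_r\|u_r\|_n^2\le1.
$$
By (3), at most $\lambda^{-2}\le\sqrt n$ covariates in $S$ are selected.

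The point remains stationary when unused covariates are removed. Apply Theorem 2 to each of the at most $n^{\sqrt n}$ problems that retain $S^c$ and $\lfloor\sqrt n\rfloor$ covariates from $S$, with $t+\sqrt n\log n$ in place of $t$. ∎

## Appendix C. Proof for Section 4

We make the law of $Y$ a small perturbation of $\mathcal N(0,1)$. The perturbation is chosen so that it is locally best fitted by a component of small weight with nonzero slope on a noise covariate.

### C.1 Choice of the perturbation

Let $Z\sim\mu$ and work in $L^2(g\otimes\mu)$. For $\vartheta=(b,v)$, put
$$
r_\vartheta(y,z)=g_v(y-bz)/g(y).
$$
Let $N(\vartheta)$ be the distance from $r_\vartheta$ to the span of the orthogonal functions $1$, $yz$ and $y^2-1$. Gaussian integration gives
$$
N(\vartheta)^2=\frac{\mathbb E\exp\big(b^2Z^2/(2-v)\big)}{\sqrt{v(2-v)}}-1-b^2-\tfrac12(b^2+v-1)^2. \tag{18}
$$

Fix $0<b_0<1/8$ with $\mathbb Ee^{4b_0^2Z^2}<\infty$. In case (b), set $v=1$ and regard $\vartheta=b$ as one-dimensional.

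Let $p_\vartheta$ be the density of $bZ+\sqrt v\,\xi$, with $\xi$ an independent standard normal variable. For a function $\psi(y)$, put
$$
P(\vartheta)=\langle\psi,r_\vartheta\rangle=\int\psi\,p_\vartheta .
$$

**Lemma 4.** *There are an even, continuous, compactly supported $\psi$ and a point $\vartheta_0$ with the following properties:*

- *$\int\psi g=\int y^2\psi g=0$;*
- *$\vartheta_0$ has slope $b_0$, and in case (a) it has $v_0<\frac12$;*
- *$N(\vartheta_0)>0$, and $P/N$ has a strict local maximum equal to one at $\vartheta_0$.*

*Proof.* It suffices to meet the two integral constraints together with
$$
P=N,\qquad\nabla P=\nabla N,\qquad\nabla^2P\prec\nabla^2N\qquad\text{at }\vartheta_0. \tag{19}
$$
As $\psi$ varies, the vectors $(\int\psi g,\int y^2\psi g,P,\nabla P,\nabla^2P)$ form a linear subspace. The requirements define a relatively open convex set.

If the two are disjoint, some linear functional vanishes on the subspace and is strictly negative on the convex set (Rockafellar, 1970, Theorem 11.2). Since $p_\vartheta$ is even, this gives a nonzero operator
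$$
\mathcal D=a_0+a_1\partial_b+a_2\partial_v+\Gamma_{11}\partial_b^2+2\Gamma_{12}\partial_b\partial_v+\Gamma_{22}\partial_v^2
$$
and numbers $\alpha_0,\alpha_1$ such that, at $\vartheta_0$,
$$
\Gamma\succeq0,\qquad\mathcal DN\le0,\qquad\mathcal Dp_\vartheta=(\alpha_0+\alpha_1y^2)g. \tag{20}
$$

*Case (b).* There are no $v$-derivatives, and $N>0$ by (18). The Fourier transform of $\mathcal Dp_\vartheta$ is
$$
\big(a_0-(a_1b_0+\Gamma_{11})t^2+\Gamma_{11}b_0^2t^4\big)e^{-(1+b_0^2)t^2/2}.
$$
This is a polynomial times $e^{-t^2/2}$ only if $\mathcal D=0$. So (20) is impossible.

*Case (a).* By (18), $N(b_0,v)>0$ for small $v$. Suppose that (20) has a solution for every small $v$, and choose one for each $v$.

Let $\chi$ be the characteristic function of $\mu$. The Fourier transform of $\mathcal Dp_\vartheta$ is $e^{-vt^2/2}\Lambda_{\mathcal D}(t)$, where
$$
\Lambda_{\mathcal D}(t)=a_0\chi+a_1t\chi'-\tfrac12a_2t^2\chi+\Gamma_{11}t^2\chi''-\Gamma_{12}t^3\chi'+\tfrac14\Gamma_{22}t^4\chi .
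$$
Here $\chi$ and its derivatives are evaluated at $b_0t$.

These functions lie in a fixed space of dimension at most six. By (20), $\Lambda_{\mathcal D}$ is also a polynomial times $e^{-(1-v)t^2/2}$. Nonzero functions of that form with distinct $v$ are linearly independent. Hence $\Lambda_{\mathcal D}=0$ for all but at most six values of $v$.

Normalize the coefficients and take a sequence $v\to0$ along which they converge. The limit is a nonzero operator with $\Gamma\succeq0$ and $\Lambda_{\mathcal D}=0$.

By (18), $N$ equals $v^{-1/4}$ times a smooth positive function of $(b,\sqrt v)$ near $(b_0,0)$. Along the sequence, therefore,
$$
0\ge\frac{\mathcal DN}{N}=\Gamma_{22}\frac{5+o(1)}{16v^2}+O\Big(\frac{|\Gamma_{12}|}{v}\Big)-a_2\frac{1+o(1)}{4v}+O(1).
$$
Multiplying by $v^2$ shows that the limit has $\Gamma_{22}=0$, and hence $\Gamma_{12}=0$. Multiplying by $v$ and dropping the nonnegative first term then shows that the limit has $a_2\ge0$.

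Now expand the identity $\Lambda_{\mathcal D}=0$ for the limit in powers of $t$, and write $\mu_j=\mathbb EZ^j$. The constant term gives $a_0=0$. The coefficient of $t^{2j+2}$ gives
$$
\big(a_1b_0+(2j+1)\Gamma_{11}\big)\mu_{2j+2}+\tfrac12(2j+1)a_2\,\mu_{2j}=0.
$$
The case $j=0$ gives $a_1b_0=-\Gamma_{11}-a_2/2$. Substituting,
$$
(a_2-4j\Gamma_{11})\,\mu_{2j+2}=(2j+1)a_2\,\mu_{2j}.
$$
The right side is nonnegative, so letting $j$ grow forces $\Gamma_{11}=0$. Then $a_2>0$, because $\mathcal D\ne0$.

We conclude that $\mu_{2j+2}=(2j+1)\mu_{2j}$ for all $j$. So $\mu$ has Gaussian moments and is Gaussian, contrary to assumption. ∎

### C.2 Proof of Theorem 3

**The population problem.** For small $\nu>0$, let $f=(1+\nu\psi)g$. This is an even sub-Gaussian density. Consider the FMR densities
$$
h_x(y\mid z)=(1-\nu a)\,g_{1+\nu\kappa}(y-\nu\beta z)+\nu a\,g_v(y-bz).
$$
Here $x=(a,\beta,\kappa,\vartheta)$ ranges over a compact set with $a>0$ and $\vartheta$ near $\vartheta_0$. In case (b), use $v=1+\nu\kappa$ in this formula.

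Put $\Omega=h_x/g-1$. As $\nu\to0$, for each $(y,z)$ and uniformly in $x$,
$$
\Omega/\nu\to\Omega_0=a(r_\vartheta-1)+\beta yz+\tfrac12\kappa(y^2-1).
$$

The functions $\Omega/\nu$ have a square-integrable envelope. The first component contributes at most $C(1+y^2+z^2)e^{C\nu(y^2+z^2)}$. The second contributes at most $Ce^{b^2z^2}$ in case (a), and $Ce^{(b+C\nu)(y^2+z^2)}$ in case (b). In addition,
$$
-C\nu(1+y^2+z^2)\le\log(1+\Omega)\le\Omega,\qquad \Omega-\log(1+\Omega)\le\Omega^2+\log^2(1+\Omega).
$$
Since $\Omega$ has mean zero under $g\otimes\mu$, dominated convergence gives, uniformly in $x$,
$$
-\nu^{-2}\,\mathbb E_{f\otimes\mu}\log(h_x/g)\to\tfrac12\|\Omega_0\|^2-\langle\psi,\Omega_0\rangle.
$$
The limit equals
$$
\tfrac12\Big(aN-\frac PN\Big)^2-\tfrac12\Big(\frac PN\Big)^2+\tfrac12(\beta+ab)^2+\tfrac14\big(\kappa+a(b^2+v-1)\big)^2.
$$
By Lemma 4, it has a strict local minimum with $a=1$ and $\vartheta=\vartheta_0$.

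Take a small closed ball $\mathcal B$ around this minimum, on which $a>0$ and $b\ge b_0/2$. Fix $\nu$ so small that the expected negative log-likelihood on $\partial\mathcal B$ exceeds its value at the center by a positive amount.

Under (8), $Y$ has density $f*g_{\sigma_0^2}$ and is independent of each noise covariate. Fix $\sigma_0$ so small that the gap persists for this law. This is possible because $\log h_x$ is continuous and bounded in absolute value by $C(1+y^2+z^2)$ on $\mathcal B$.

**The sample problem.** On $\mathcal B$, the functions $\log h_x$ and $u_r$, and their derivatives in $x$, are bounded by $C(1+|y|+|z|)^3$. All variables have moments of every order, and $p\le n^K$.

A finite net and Markov's inequality with high moments show that the empirical losses converge to the population loss, uniformly in $x\in\mathcal B$ and $j\ge2$. The penalty is at most $C\lambda$ on $\mathcal B$. So for small $c$ and all $\lambda\le c$, the problem using only covariate $j$ has a local minimizer in the interior of $\mathcal B$. At this point $\phi_{2,j}=b/\sqrt v\ge c$.

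It remains to treat the covariates $l\ne j$. Given all $Y_i$, $X_i^{(j)}$ and $|X_i^{(l)}|$, the signs of the $X_i^{(l)}$ are independent and uniform. This holds also for $l=1$, because $f$ is even and (8) is unchanged when $X^{(1)}$ changes sign.

With probability tending to one,
$$
P_n\big[(1+|Y|+|X^{(j)}|)^6(X^{(l)})^2\big]\le C\qquad\text{for all }j,l.
$$
When this bound holds for $(j,l)$, the process $x\mapsto\sqrt n\,P_n[u_rX^{(l)}]$ is conditionally sub-Gaussian, with increments of scale $C\|x-x'\|$. Its index set is a ball of dimension at most five. Dudley's inequality in tail form and a union bound give
$$
\max_{r,\;j\ge2,\;l\ne j}\ \sup_{x\in\mathcal B}|P_n[u_rX^{(l)}]|<C\sqrt{\log n/n}
$$
with probability tending to one. Proposition 1(b), whose proof also applies under the constraint $\rho_1=\rho_2$, completes the argument. ∎
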